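# WEAK SECOND EPI-DERIVATIVES OF INTEGRAL FUNCTIONALS AT A DEGENERATE MINIMUM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Loewen and Zheng showed that second epi-derivatives of certain nonconvex integral functionals, taken in the norm topology of $L^2$, can be computed under the integral sign. We determine what survives in the weak topology, for autonomous $C^2$ integrands of at least linear growth, at a unique minimum point. For quasianalytic integrands the weak derivative exists and is an integral. In every non-quasianalytic Denjoy–Carleman class, and in every dimension at least two, it can fail to exist, and the lower derivative need not be an integral. In both cases we describe exactly which functionals occur. For $\int(f(\dot x)+\ell(x))\,dt$ at a rest point, the lower derivative gives the exact constant of quadratic growth in the state. We deduce that, for one $C^\infty$ integrand, no finite set of second-order necessary conditions with time-independent pointwise curvature terms is sharp.

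## 1. INTRODUCTION

Rockafellar [15] proved that fully amenable functions on $\mathbb R^m$ are twice epi-differentiable. Loewen and Zheng [13, Theorem 5], and independently Levy [12], carried this over to integral functionals by showing that the second epi-derivative passes under the integral sign. From this Loewen and Zheng obtained a second-order necessary condition for free endpoint control problems [13, Theorem 8].

These results use the norm topology of $L^2$. A weaker topology gives a smaller derivative, and so promises a stronger necessary condition. Loewen and Zheng set weak convergence aside because a weakly lower semicontinuous integral functional must be convex. One might therefore expect the weak topology merely to convexify their formula. At a minimum of a smooth integrand, that would change nothing.

We show that this expectation fails, and find the full extent of the failure. Let
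$$\mathcal J(u)=\int_0^T f(u(t))\,dt,$$
where $f\in C^2(\mathbb R^m)$ grows at least linearly and $f(0)=0<f(u)$ for $u\ne0$. Suppose $f''(0)$ is singular and nonzero, and choose coordinates $u=(\xi,s)$ in which its quadratic form is $|\xi|^2$. We differentiate at $u=0$. The answer involves the class $\mathcal C$ of convex functions $\psi(\xi)\ge0$ such that $\psi(0)=0$ and $|\xi|^2-\psi$ is convex.

- The lower weak second epi-derivatives are exactly the functionals $\inf_{\psi\in\mathcal F}\int\psi(v)\,dt$, where $\mathcal F\subset\mathcal C$ is nonempty and invariant under dilation. Each occurs for a $C^\infty$ integrand whose whole Taylor series is $\frac12|\xi|^2$ (Theorem 5). One example is the least eigenvalue of the Gram matrix of two components of $v$.
- For analytic or quasianalytic integrands the weak derivative exists. If the dimension of $s$ is unrestricted, the derivatives are exactly the integrals of the semialgebraic members of $\mathcal C$ that are homogeneous of degree two (Theorem 6).

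We then consider the minimization of $\int(f(\dot x)+\ell(x))\,dt$ with $x(0)=0$ and $\ell'(0)=0$, at the arc $x=0$. There the lower weak derivative gives the best possible strengthening of the condition of Loewen and Zheng (Theorem 8 and Corollary 9). For analytic $f$, the best condition has the same form as theirs, with a different curvature term. For a certain $C^\infty$ function on $\mathbb R^3$, no finite set of conditions of that form attains it (Theorem 10).

Section 2 collects the tools. Section 3 contains the classification and closes with a discussion of earlier work. Sections 4 and 5 give the applications.

## 2. BACKGROUND MATERIAL

Write $L^2=L^2([0,T];\mathbb R^m)$, with inner product $\langle\cdot,\cdot\rangle$, and put $Ev(t)=\int_0^tv$. The indicator function of a set $C$ is $\Psi_C$, and $B_\delta$ is the closed ball of radius $\delta$ about $0$. For a Borel function $F:\mathbb R^m\to[0,\infty]$ with $F(0)=0$, let $F^{**}$ be its closed convex hull, and set
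$$I_F(v)=\int_0^TF(v(t))\,dt,\qquad F_h(u)=\frac{F(hu)}{h^2/2}.$$
Rescaling commutes with convexification, so $F_h^{**}$ is unambiguous. Unless a degree is specified, *homogeneous* means positively homogeneous of degree two.

Fix a topology $\tau$ on $L^2$ such that

- (T1) weakly convergent sequences converge in $\tau$ to their weak limits;
- (T2) $v\mapsto Ev(t)$ is $\tau$-continuous for each $t$.

The weak topology qualifies. So does the *state topology*, defined by the norm $\|Ev\|_\infty$.

The second difference quotient of $\mathcal J=I_f$ at $0$, relative to the subgradient $0$, is $I_{f_h}$. Its lower and upper epi-limits are
$$\mathcal J^-(v)=\sup_N\,\liminf_{h\downarrow0}\,\inf_NI_{f_h},\qquad \mathcal J^+(v)=\sup_N\,\limsup_{h\downarrow0}\,\inf_NI_{f_h},$$
where $N$ runs over the $\tau$-open sets containing $v$. We call them the *lower* and *upper weak derivatives*. The *weak derivative exists* when they agree.

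For a partition $\pi$ of $[0,T]$ into intervals, let $v_\pi$ be the step function of averages of $v$. It tends to $v$ in norm as the mesh tends to zero. The first lemma is classical relaxation; compare [6, Chapter X].

**Lemma 1.** *For $F$ as above and every $\tau$-open set $N$, one has $\inf_NI_F=\inf_NI_{F^{**}}$.*

*Proof.* Let $z\in N$ with $I_{F^{**}}(z)<\infty$, and let $\epsilon>0$. For fine $\pi$ we have $z_\pi\in N$, and Jensen's inequality gives $I_{F^{**}}(z_\pi)\le I_{F^{**}}(z)$.

The epigraph of $F^{**}$ is the closed convex hull of that of $F$. Hence each value $a$ of $z_\pi$ is arbitrarily close to a convex combination $\sum\theta_ia_i$ with $\sum\theta_iF(a_i)\le F^{**}(a)+\epsilon$. Replace the values by such combinations, staying in $N$. Functions that equal $a_i$ on the fraction $\theta_i$ of ever shorter subintervals converge weakly to this step function. They eventually lie in $N$, and on them $I_F\le I_{F^{**}}(z)+\epsilon T$. The reverse inequality is trivial. $\square$

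Consequently, if $h_n\downarrow0$ and $z_n\to z$ in $L^2$, then
$$\mathcal J^-(z)\le\liminf_n I_{f^{**}_{h_n}}(z_n).\tag{1}$$

**Lemma 2.** *Let $F_1,F_2:\mathbb R^m\to[0,\infty]$. Suppose $F_1\le F_2\le C|u|^2$ on $B_\delta$ and $F_2\ge c|u|$ outside $B_\delta$, where $c,\delta>0$. Then $F_1^{**}\le F_2^{**}$ near $0$.*

*Proof.* Let $\lambda$ be an affine function supporting $F_1^{**}$ at a point $z$ near $0$. Since $0\le F_1^{**}\le C|u|^2$ on $B_\delta$, we have $\lambda(0)\le0$, and the slope of $\lambda$ is at most $c$ when $z$ is small. Thus $\lambda\le F_2$ both inside and outside $B_\delta$. Hence $F_1^{**}(z)=\lambda(z)\le F_2^{**}(z)$. $\square$

Let $\mathcal C_d$ be the set of convex $\psi:\mathbb R^d\to[0,\infty)$ with $\psi(0)=0$ and $|\cdot|^2-\psi$ convex. Such a function is differentiable, and for each $a$,
$$\psi(\xi)\le\psi(a)+\nabla\psi(a)\cdot(\xi-a)+|\xi-a|^2.\tag{2}$$
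The right side touches $\psi$ at $a$ and has the form
$$P_{b,c}(\xi)=|\xi-b|^2+c,\qquad c=\psi(a)-\tfrac14|\nabla\psi(a)|^2.$$
Since $\psi\ge0$, we have $c\ge0$. It follows that $\psi(a)\le|a|^2$ and $|\nabla\psi(a)|\le2|a|$. The set $\mathcal C_d$ is compact under locally uniform convergence. A family of functions is *dilation invariant* if it is preserved by $\psi\mapsto r^2\psi(\cdot/r)$ for all $r>0$.

Next let $1=M_0\le M_1\le\cdots$ be logarithmically convex, with $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The associated *Denjoy–Carleman class* consists of the smooth functions that satisfy, on each compact set, estimates
$$|\partial^\alpha\phi|\le CA^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.\tag{3}$$
The class is *quasianalytic* when $\sum M_j/((j+1)M_{j+1})=\infty$. We need one fact about each case.

- (Q) A function in a quasianalytic class with an isolated zero at $0$ satisfies $|\phi(u)|\ge c|u|^N$ near $0$, for some $c,N>0$. See [1, §6] or [17].
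- (NQ) In a non-quasianalytic class, for every compact subset $K$ of an open set $U$, there is a cutoff $0\le\chi\le1$ that equals $1$ on $K$, has compact support in $U$, and satisfies (3) with $A=1$. This follows from [8, Theorem 1.4.2].

Finally, we use three facts of semialgebraic geometry [2, Chapter 2], besides the Tarski–Seidenberg theorem. A bounded semialgebraic function of $h>0$ has a limit as $h\downarrow0$. A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_r\ge0\}$ with polynomial $p_i$. A nonnegative polynomial with nonempty zero set $Z$ is bounded below on a given ball by $c\operatorname{dist}(\cdot,Z)^\nu$, for some $c,\nu>0$.

## 3. WEAK EPI-DERIVATIVES OF INTEGRAL FUNCTIONALS

We first reduce the problem to finite dimensions. The main results of this section are Theorems 5 and 6.

Let $f:\mathbb R^m\to[0,\infty]$ be lower semicontinuous, with $f(u)\le C|u|^2$ near $0$. Every sequence $h_n\downarrow0$ has a subsequence along which the convex functions $f_h^{**}$ converge locally uniformly. Let $\Omega(f)$ be the set of limits. It is compact and dilation invariant, and it depends only on the germ of $f^{**}$ at $0$.

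**Proposition 3.** *For such $f$, every $\tau$ satisfying (T1) and (T2), and every $v\in L^2$,*
$$\mathcal J^-(v)=\min_{\psi\in\Omega(f)}I_\psi(v),\qquad \mathcal J^+(v)=\max_{\psi\in\Omega(f)}I_\psi(v).$$

*Proof.* The members of $\Omega(f)$ are convex and satisfy $0\le\psi\le2C|\cdot|^2$. The functionals $I_\psi$ are therefore uniformly Lipschitz on bounded subsets of $L^2$. By dominated convergence $I_\psi(v)$ is continuous in $\psi$, so the extrema are attained.

Suppose $f^{**}_{h_n}\to\psi$. Any open $N\ni v$ contains $v_\pi$ for all fine $\pi$. Lemma 1 gives $\limsup_n\inf_NI_{f_{h_n}}\le I_\psi(v_\pi)$, and hence
$$\limsup_n\,\inf_NI_{f_{h_n}}\le I_\psi(v).$$

Conversely, fix $\eta>0$. Choose $\pi$ and $\epsilon$ so that $I_\varphi(z_\pi)\ge I_\varphi(v)-\eta$ for all $\varphi\in\Omega(f)$ and all $z$ in
$$N_\eta=\{z:\|z_\pi-v_\pi\|_\infty<\epsilon\}.$$
This set is open by (T2), and it does not depend on the sequence $h_n$. Jensen's inequality gives $I_{f_h}(z)\ge I_{f_h^{**}}(z_\pi)$, so
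$$\liminf_n\,\inf_{N_\eta}I_{f_{h_n}}\ge I_\psi(v)-\eta.$$
Every sequence tending to zero has a subsequence of this kind, and every $\psi\in\Omega(f)$ arises from one. Both formulas follow. $\square$

Now write $u=(\xi,s)\in\mathbb R^d\times\mathbb R^k=\mathbb R^m$. We call $f\in C^2(\mathbb R^m)$ a *well of type $(d,k)$* if
$$f(0)=0<f(u)\ \ (u\ne0),\qquad \liminf_{|u|\to\infty}\frac{f(u)}{|u|}>0,\qquad u^Tf''(0)u=q_0(u):=|\xi|^2.$$
The last condition is only a choice of coordinates. Outside any ball $B_\delta$, a well is bounded below by a positive multiple of $|u|$. Lemma 2 thus gives
$$(f+\Psi_{B_\delta})^{**}=f^{**}\quad\text{near }0,\text{ for every }\delta>0.\tag{4}$$
We regard functions of $\xi$ also as functions of $(\xi,s)$.

Every well satisfies the hypotheses of [13, Theorem 5] at $u=0$, and its second epi-derivative in the norm topology is $I_{q_0}$. The convergence even holds in Mosco's sense. Indeed, let $h_n\downarrow0$ and $v_n\to v$ weakly, and let $\tilde v_n$ equal $v_n$ where $|v_n|\le h_n^{-1/2}$ and $0$ elsewhere. Then $\tilde v_n\to v$ weakly, and
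$$I_{f_{h_n}}(v_n)\ge I_{f_{h_n}}(\tilde v_n)=I_{q_0}(\tilde v_n)+o(1).$$
The effects below therefore come from variations that are unbounded in $L^2$ after division by $h$.

If $d=0$, then plainly $\Omega(f)=\{q_0\}$. The same holds if $k=0$, by Lemma 2 with $F_1=\theta|u|^2/2$ and $\theta\uparrow1$. In general there is the following restriction.

**Lemma 4.** *If $f$ is a well of type $(d,k)$, then $\Omega(f)\subset\mathcal C_d$.*

*Proof.* Any $\psi\in\Omega(f)$ is convex and satisfies $0\le\psi\le q_0$, so it is independent of $s$. Given $\epsilon>0$, choose $\delta$ with $f''\le(1+\epsilon)I$ on $B_{2\delta}$. By (4), each small $z$ is a convex combination $\sum\theta_iz_i$ of points of $B_\delta$ with $f^{**}(z)=\sum\theta_if(z_i)$. For $|w|\le\delta$,
$$f^{**}(z+w)+f^{**}(z-w)\le\sum\theta_i\,[f(z_i+w)+f(z_i-w)]\le2f^{**}(z)+(1+\epsilon)|w|^2.$$
Rescaling and passing to the limit gives $\psi(z+w)+\psi(z-w)\le2\psi(z)+2|w|^2$. Hence $|\xi|^2-\psi$ is convex. $\square$

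There is no further restriction on the lower derivative.

**Theorem 5.** *Fix $d,k\ge1$ and a non-quasianalytic Denjoy–Carleman class. For a functional $Q$ on $L^2$, the following are equivalent.*

(a) *$Q=\mathcal J^-$ for some well of type $(d,k)$.*

(b) *$Q=\inf_{\psi\in\mathcal F}I_\psi$ for some nonempty dilation invariant family $\mathcal F\subset\mathcal C_d$.*

(c) *$Q=\mathcal J^-$ and $I_{q_0}=\mathcal J^+$ for some well of type $(d,k)$ that belongs to the given class, has bounded Hessian, and has Taylor series $\frac12|\xi|^2$ at $0$.*

*Proof.* Proposition 3 and Lemma 4 show that (a) implies (b). Clearly (c) implies (a). Assume (b). Passing to the closure, we may take $\mathcal F$ compact. We shall imitate its members one after another, at widely separated scales.

*Step 1: paraboloids.* Choose $\psi_n\in\mathcal F$ so that each member of $\mathcal F$ is the limit of a subsequence. Raise the paraboloids (2) for $\psi_n$ by $1/(2n)$ and use compactness of the ball. This gives a finite set $A_n$ of pairs $(b,c)$, with $c>0$, such that
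$$\min_{A_n}P_{b,c}\ge\psi_n\ \text{ on }\mathbb R^d,\qquad \min_{A_n}P_{b,c}\le\psi_n+1/n\ \text{ for }|\xi|\le n.\tag{5}$$
Fix $R_n\ge1$ with $2|b|\le R_n\min\{1,c\}$ on $A_n$. The scales will satisfy $0<h_1\le1$ and
$$0<R_{n+1}h_{n+1}\le\frac{r_n}{n+1},\qquad\text{where } r_n=\frac{h_n}{nR_n}.\tag{6}$$
Then $nh_n\le1$, and the sequences $r_n$, $h_n/R_n$ and $R_nh_n$ decrease to zero.

*Step 2: the integrand.* To each index $\iota=(n,b,c)$ with $(b,c)\in A_n$, assign a point $s_\iota\in\mathbb R^k$ with $0<|s_\iota|<1$. Let the norms be distinct and tend to zero. By (NQ), choose cutoffs $\chi_\iota(s)$ equal to $1$ at $\pm s_\iota$, with pairwise disjoint supports avoiding $0$. Choose also a cutoff $\zeta(\xi)$ equal to $1$ for $|\xi|\le1$.

We need a function $\beta(s)\ge0$ whose zero set is $Z=\{0\}\cup\{\pm s_\iota\}$. Take
$$\beta=|s|^2(1-\chi_0)+\sum_i\epsilon_i\beta_i,\qquad\epsilon_i>0.$$
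Here $\chi_0$ is a cutoff equal to $1$ for $|s|\le1$ and supported in $|s|<2$. The $\beta_i$ are cutoffs supported in $\{|s|<3\}\setminus Z$ whose positivity sets cover that set. Define
$$2f(\xi,s)=|\xi|^2+\beta(s)+\zeta(\xi)\sum_{\iota=(n,b,c)}\chi_\iota(s)\big(P_{h_nb,\,h_n^2c}(\xi)-|\xi|^2\big).\tag{7}$$

Consider the Banach space of functions satisfying (3) globally with $A=3$. Each bracket in (7) is affine in $\xi$, so each term of the sum lies in this space by Leibniz's rule. For fixed $n$, the finitely many terms with that index have norm $O(h_n)$. Choose the $\epsilon_i$, and recursively the $h_n$, so small that (6) holds and both series converge absolutely in this space.

Then $f$ belongs to the given class and has bounded Hessian. Every term of either series vanishes near $s=0$, so the Taylor series of $f$ at $0$ is $\frac12|\xi|^2$. At each point, $2f-\beta$ is a convex combination of $|\xi|^2$ and one positive paraboloid. So $f\ge0$, and $f$ can vanish only when $s\in Z$. It is positive when $s=\pm s_\iota$, and it equals $\frac12|\xi|^2$ when $s=0$. It grows quadratically. Thus $f$ is a well.

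*Step 3: an upper bound.* For $|\xi|\le n$ and $\iota=(n,b,c)$, formula (7) gives $2f(h_n\xi,\pm s_\iota)=h_n^2P_{b,c}(\xi)$. Averaging over the two signs and using (5), we get
$$f^{**}_{h_n}(\xi,0)\le\psi_n(\xi)+1/n.$$
Hence every member of $\mathcal F$ majorizes a member of $\Omega(f)$.

*Step 4: a lower bound.* Let $n\ge2$, $r_n\le h\le r_{n-1}$, and $|a|\le n-1$. At each point, $f_h$ is bounded below by a convex combination of $|\xi|^2$ and a paraboloid $P_{tb,t^2c}$, where $(b,c)\in A_j$ and $t=h_j/h$ for some $j$.

Let $\lambda$ be the tangent affine function at $a$ of some $\varphi\in\mathcal C_d$. Since $\lambda\le|\cdot|^2$ and $|\nabla\lambda|\le2|a|$,
$$P_{tb,t^2c}(\xi)\ge\lambda(\xi-tb)+t^2c\ge\lambda(\xi)+t^2c-2t|b||a|.$$

- If $j<n$, then $h_j/R_j\ge(n-1)r_{n-1}$, so $t\ge(n-1)R_j$. The paraboloid lies above $\lambda$.
- If $j>n$, then $2t|b|\le R_jh_j/r_n\le1/n$. The paraboloid lies above $\lambda-|a|/n$.
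- For $j=n$, take $\varphi=t^2\psi_n(\cdot/t)\in\mathcal F$, with $t=h_n/h$. By (5), the paraboloid lies above $\varphi$, hence above $\lambda$.

With this $\varphi$, which does not depend on $a$, the affine function $\lambda-|a|/n$ minorizes $f_h$. Therefore
$$f_h^{**}(a,0)\ge\varphi(a)-|a|/n\qquad(|a|\le n-1).\tag{8}$$
By compactness of $\mathcal F$, every member of $\Omega(f)$ majorizes a member of $\mathcal F$. Together with Step 3 and Proposition 3, this proves $\mathcal J^-=Q$.

Finally, when $h=r_{n-1}$, the bound $2t|b|\le1/n$ holds for $j=n$ too. Then (8) holds with $\varphi=q_0$. So $q_0\in\Omega(f)$ and $\mathcal J^+=I_{q_0}$. $\square$

For example, take $d=1$ and $\mathcal F=\{\xi_+^2,\xi_-^2\}$. Then
$$\mathcal J^-(v)=\min\Big\{\int_0^T(v_1)_+^2\,dt,\ \int_0^T(v_1)_-^2\,dt\Big\}.\tag{9}$$
With $d=2$ and $\mathcal F=\{(e\cdot\xi)^2:|e|=1\}$, the value $\mathcal J^-(v)$ is the least eigenvalue of the matrix $\big(\int v_iv_j\,dt\big)_{i,j\le2}$. Each of these functionals vanishes at two functions with disjoint supports and is positive at their sum. So neither is convex, and neither is an integral functional, even with a time-dependent integrand.

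The picture changes when $f$ vanishes to finite order.

**Theorem 6.** (a) *Let $f$ be a well of type $(d,k)$. Suppose that, near $0$, it is $C^N$ and satisfies $f(u)\ge c|u|^N$, for some integer $N$ and some $c>0$. Then $\mathcal J^-=\mathcal J^+=I_\psi$ for a homogeneous semialgebraic $\psi\in\mathcal C_d$.*

(b) *Every homogeneous semialgebraic $\psi\in\mathcal C_d$ arises in this way from a polynomial well of type $(d,k)$, for some $k$.*

*Proof.* (a) Let $P$ be the Taylor polynomial of $f$ of degree $N$. Then $P/f\to1$ at $0$. Choose $\delta$ so that $P>0$ on $B_\delta\setminus\{0\}$, and put $F=P+\Psi_{B_\delta}$. For each $\theta\in(0,1)$, Lemma 2 gives $\theta F^{**}\le f^{**}\le\theta^{-1}F^{**}$ near $0$. Hence $\Omega(f)=\Omega(F)$.

The function $F^{**}$ is semialgebraic. So $F_h^{**}(v)$ converges for each $v$, and the limit is a semialgebraic function of $v$. Thus $\Omega(f)$ is a single function, which is homogeneous by dilation invariance. Now apply Proposition 3 and Lemma 4.

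(b) The set $K=\{(b,r)\in\mathbb R^{d+1}:P_{b,r^2}\ge\psi\}$ is a closed semialgebraic cone. By (2),
$$\psi(\xi)=\operatorname{dist}\big((\xi,0),K\big)^2.\tag{10}$$

Write $K\cap B_1$ as a finite union of sets $\{p_1\ge0,\dots,p_r\ge0\}$. Replace each inequality by an equation $p_i=t_i^2$ in a new variable, and set unused variables equal to zero. This expresses $K\cap B_1$ as the image $\Pi V$ of a compact algebraic set $V$ under a coordinate projection $\Pi$. After adding one more variable, we may assume that $V$ lies on a sphere $|z|=R$. Write $V=\{G=0\}$ with $G$ a polynomial.

For $s=(\sigma,z)$, with $\sigma\in\mathbb R$, define the polynomial
$$H(s)=\big(\sigma^{\deg G+2}\,G(z/\sigma)\big)^2+\big(|z|^2-R^2\sigma^2\big)^2.$$
It is $O(|s|^4)$ at $0$, and its zero set is the cone $Z=\{\sigma(1,z):\sigma\in\mathbb R,\ z\in V\}$. Choose $c,\nu>0$ with $H\ge c\operatorname{dist}(\cdot,Z)^\nu$ on the unit ball, and an integer $j$ with $4j>3\nu$. Put
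$$\Gamma(s)=\sigma^{2j-1}\Pi z,\qquad\beta(s)=H(s)+|s|^{4j+2},\qquad 2f(\xi,s)=|(\xi,0)-\Gamma(s)|^2+\beta(s).$$
This polynomial vanishes only at $0$, where $2f=|\xi|^2+O(|u|^3)$. Also $2f\ge\frac12|\xi|^2-|s|^{4j}+|s|^{4j+2}$. So $f$ is a well, and (a) applies to it by (Q).

We bound the limit from below first. Let $D=\operatorname{dist}(s,Z)\le|s|$. Since $\Gamma(Z)\subset K$,
$$\operatorname{dist}(\Gamma(s),K)^2\le C|s|^{4j-2}D^2.$$
If $D\le|s|^3$, the right side is at most $C|s|^{4j+4}$. Otherwise it is at most $C|s|^{4j}$, while $H(s)\ge c|s|^{3\nu}$. In both cases it is $o(\beta(s))$ as $s\to0$. Given $\epsilon>0$, (10) therefore yields, for small $s$,
$$\psi(\xi)^{1/2}\le|(\xi,0)-\Gamma(s)|+\epsilon\,\beta(s)^{1/2}\le(1+\epsilon^2)^{1/2}\,(2f(\xi,s))^{1/2}.$$
Since $\psi$ is convex, Lemma 2 gives $\lim f_h^{**}\ge\psi$.

For the reverse bound, let $|\xi|\le1$. A nearest point to $(\xi,0)$ in the cone $K$ has norm at most $1$, so it equals $\Pi z$ for some $z\in V$. With $h=\sigma^{2j}$ and $s=\sigma(1,z)$,
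$$2f(h\xi,\pm s)=h^2\psi(\xi)+O(\sigma^{4j+2}).$$
Averaging over the signs gives $\lim f_h^{**}(\xi,0)\le\psi(\xi)$. Homogeneity extends this to all $\xi$. $\square$

**Corollary 7.** *Fix $m$ and a Denjoy–Carleman class. The weak derivative at $0$ exists for every well on $\mathbb R^m$ in that class if and only if $m=1$ or the class is quasianalytic.*

*Proof.* If $m=1$, then $d=0$ or $k=0$. In the quasianalytic case, use (Q) and Theorem 6(a). In the remaining case, Theorem 5 supplies the example (9). $\square$

**Comparison to other work.** Do [5] treats convex integral functionals in Mosco's sense. Levy [12] and Loewen and Zheng [13] treat nonconvex ones in the norm topology, and Noll [14] compares several modes of convergence, including those of Mosco and Attouch–Wets. Christof and Wachsmuth [3] work with sequential weak-$*$ second subderivatives. D. and G. Wachsmuth [19] compute such derivatives for convex integrands in a space of measures, under structural assumptions. For wells, the strong and the sequential weak derivatives on $L^2$ both equal $I_{q_0}$, so they do not distinguish the integrands of Theorems 5 and 6.

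Proposition 3 is a routine combination of relaxation and $\Gamma$-convergence [4, 6]. Lemma 4 is a local form of the known $C^{1,1}$ regularity of convex envelopes; see Griewank and Rabier [7] and Kirchheim and Kristensen [9]. Kiselman [10] studied the loss of smoothness caused by minimizing over a variable. Oscillation across scales underlies Shapiro's directionally nondifferentiable projection [18], and prescribing the limits of rescalings is a familiar idea for plurisubharmonic functions [11]. The curved valley in Theorem 6(b) is the mechanism of Peano's classical example on extrema.

What we believe to be new are the converses in Theorems 5 and 6, the nonlocal derivatives they produce, and the applications that follow.

## 4. BOLZA FUNCTIONALS

In finite dimensions, the lower second epi-derivative characterizes quadratic growth [16]. In infinite dimensions this usually requires a compactness or Legendre hypothesis. We show that none is needed for the following functional.

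In this section $f:\mathbb R^m\to[0,\infty]$ is any lower semicontinuous function with $f(0)=0$, so control constraints are allowed. We take $\tau$ to be the state topology. Let $\ell\in C^2(\mathbb R^m)$ satisfy $\ell(0)=0$ and $\ell'(0)=0$, and set
$$\mathcal B(u)=\int_0^T[f(u(t))+\ell(x(t))]\,dt,\qquad x=Eu.$$
For a symmetric matrix $W$, define
$$\mu(W)=\inf_{v\ne0}\frac{\mathcal J^-(v)+\langle Wy,y\rangle}{\|y\|_2^2},\qquad y=Ev.$$

**Theorem 8.** *With $W=\ell''(0)$,*
$$\lim_{\delta\downarrow0}\ \inf_{0<\|x\|_\infty<\delta}\ \frac{2\mathcal B(u)}{\|x\|_2^2}=\mu(W).$$

*Proof.* Given $v\ne0$, choose $h_n\downarrow0$ and $v_n$ with $Ev_n\to y$ uniformly and $I_{f_{h_n}}(v_n)\to\mathcal J^-(v)$. Testing with $u=h_nv_n$ shows that the left side is at most $\mu(W)$.

For the converse, take real numbers $c<c'<\mu(W)$ and put $S=W-c'I$. Then
$$\mathcal J^-(v)+\langle SEv,Ev\rangle\ge0,\quad\text{with strict inequality for }v\ne0.\tag{11}$$

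We first claim that, for some $K>0$,
$$a^TSa\ge-Kf^{**}(a)\quad\text{for all small }a\in\mathbb R^m.\tag{12}$$
Otherwise there are $a_n\to0$ with $a_n^TSa_n<-nf^{**}(a_n)$. Put $h_n=|a_n|$, and assume $a_n/h_n\to e$. Then $e^TSe\le0$ and $f^{**}_{h_n}(a_n/h_n)\to0$. By (1), $\mathcal J^-$ vanishes at the constant function $e$. This contradicts (11).

Now suppose that $\|x_n\|_\infty\to0$ and $2\mathcal B(u_n)<c\|x_n\|_2^2$. Put $h_n=\|x_n\|_2$, $v_n=u_n/h_n$ and $y_n=x_n/h_n$. By Taylor's formula for $\ell$, the numbers $I_{f_{h_n}}(v_n)$ are bounded. Pass to a subsequence along which they converge to some $\gamma$ and $y_n\to y$ weakly in $L^2$. Then
$$\gamma+\limsup_n\,\langle Sy_n,y_n\rangle\le c-c'<0.\tag{13}$$

Extend all functions by zero to negative times. Let $\rho$ be a smooth probability density with compact support in $(0,\epsilon)$. Then $\rho*y_n\to\rho*y$ and $\rho*v_n=\rho'*y_n\to\rho'*y$ in norm. Jensen's inequality gives $I_{f^{**}_{h_n}}(\rho*v_n)\le I_{f_{h_n}}(v_n)$. Since $E(\rho'*y)=\rho*y$, (1) and (11) yield
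$$\gamma+\langle S(\rho*y),\rho*y\rangle\ge0.\tag{14}$$

It remains to control $z_n=y_n-\rho*y_n$. Put $\theta=\int t\rho(t)\,dt<\epsilon$, and let $\kappa(t)=\theta^{-1}\int_t^\infty\rho$ for $t>0$. Then $\kappa$ is a probability density on $(0,\epsilon)$, and
$$h_nz_n=x_n-\rho*x_n=\theta\,\kappa*u_n.$$
In particular $\kappa*u_n\to0$ uniformly. For large $n$, (12) and Jensen's inequality give
$$\langle Sz_n,z_n\rangle\ge-K\theta^2h_n^{-2}I_f(u_n)\ge-K\epsilon^2I_{f_{h_n}}(v_n).$$
Expanding $y_n=z_n+\rho*y_n$ and using (14), we obtain
$$\gamma+\liminf_n\,\langle Sy_n,y_n\rangle\ge-K\epsilon^2\gamma+2\langle S(y-\rho*y),\rho*y\rangle.$$
The right side tends to zero with $\epsilon$, contrary to (13). $\square$

## 5. AN OPTIMAL CONTROL PROBLEM

Fix a well $f$. For each $\ell\in C^\infty(\mathbb R^m)$ with bounded Hessian, $\ell(0)=0$ and $\ell'(0)=0$, consider
$$(P_\ell)\qquad\text{minimize }\int_0^T[f(u)+\ell(x)]\,dt\quad\text{subject to}\quad\dot x=u,\ \ x(0)=0.$$
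When $f''$ is bounded, this problem meets all the hypotheses of [13, Theorem 8]. If $u=0$ is optimal, that theorem asserts
$$\int_0^T\big[q(v(t))+y(t)^TWy(t)\big]\,dt\ge0\qquad\forall v\in L^2,\ y=Ev,\tag{15}$$
with $q=q_0$ and $W=\ell''(0)$. We can now say exactly how much more is true.

**Corollary 9.** *Let $f$ be a well.*

(a) *If $\mu(\ell''(0))<0$, then $(P_\ell)$ has controls of negative cost with arbitrarily small $L^\infty$ norm.*

(b) *If $\mu(W)>0$, then $u=0$ is a global solution of some $(P_\ell)$ with $\ell''(0)=W$.*

*Hence $\{W:\mu(W)\ge0\}$ is the closure of the set of matrices $\ell''(0)$ for which $u=0$ solves $(P_\ell)$.*

*Proof.* (a) By (4) and Proposition 3, replacing $f$ by $f+\Psi_{B_\delta}$ does not change $\mu$. Apply Theorem 8 to this integrand.

(b) By Theorem 8, there is $\delta>0$ such that the cost with state term $\frac12x^TWx$ is nonnegative whenever $\|x\|_\infty\le\delta$. Choose $c>0$ with $f(u)\ge c|u|$ for $|u|\ge\delta/(2T)$. If $\|x\|_\infty>\delta$, then $\int|u|>\delta$, and so $I_f(u)\ge c\delta/2$.

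Let $\zeta$ be a cutoff equal to $1$ near $0$ and supported in $B_1$. Put
$$\ell(x)=\tfrac12x^TWx+\|W\|\,|x|^2\big(1-\zeta(x/r)\big).$$
Then $\ell\ge\frac12x^TWx$ and $\ell\ge-\|W\|r^2/2$. For small $r$, the cost is nonnegative in both cases.

The last assertion follows because $\mu(W+\epsilon I)=\mu(W)+\epsilon$. $\square$

We ask whether the best condition, $\mu(W)\ge0$, can be written in the form (15). Call any homogeneous Borel function $q:\mathbb R^m\to[0,\infty]$ with $q(0)=0$ a *test*. It may depend on $f$ in any way. We say that $W$ *passes* $q$ if (15) holds. The test is *valid* if $\ell''(0)$ passes it whenever $u=0$ is a global solution of $(P_\ell)$. Requiring $q\ge0$ loses nothing: if $q$ had a negative value, a short pulse near $t=T$ would make every $W$ fail.

If $f$ satisfies the hypothesis of Theorem 6(a), then $\psi$ is a valid test, and $W$ passes it exactly when $\mu(W)\ge0$.

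For instance, let $2f=(\xi-s^2)^2+s^4$. Its minimum over $s$ is the convex function $\psi=\frac12\xi_+^2+\xi_-^2$, and symmetry in $s$ gives $2f^{**}(\xi,0)=\psi(\xi)$. Put $\omega=\pi/(2T)$. Wirtinger's inequality says that $\|\dot y\|_2\ge\omega\|y\|_2$ when $y(0)=0$, with equality for multiples of $\sin\omega t$. For $W=\operatorname{diag}(-a,1)$, the test $q_0$ therefore requires $a\le\omega^2$, while the true threshold is $\omega^2/2$.

For smooth integrands, even finitely many tests need not suffice.

**Theorem 10.** *There is a well $f\in C^\infty(\mathbb R^3)$, with bounded Hessian, that has the following property. For any finitely many valid tests $q_1,\dots,q_N$, there are a symmetric matrix $W$ and a number $c>0$ such that*
$$I_{q_i}(v)+\langle Wy,y\rangle\ge c\|y\|_2^2\qquad\forall v\in L^2,\ y=Ev,\ i=1,\dots,N,$$
*and yet $u=0$ is not even an $L^\infty$-local minimizer of $(P_\ell)$ for $\ell=\frac12x^TWx$. The well may be chosen in any non-quasianalytic Denjoy–Carleman class.*

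*Proof.* In the plane $X=\mathbb R^2\times\{0\}$, let $\mathcal E$ be the compact set of unit vectors with polar angles $0,1,\frac12,\frac13,\dots$. For $e\in\mathcal E$, let $e^\perp$ be a unit vector of $X$ orthogonal to $e$, and put $\psi_e(a)=(e^\perp\cdot a)^2$. Theorem 5 gives a well of type $(2,1)$ with $\mathcal J^-=\min_{e\in\mathcal E}I_{\psi_e}$. By Wirtinger's inequality and its equality case,
$$\mu(W)=\min_{|a|=1}\Big[\omega^2\min_{e\in\mathcal E}\psi_e(a)+a^TWa\Big].\tag{16}$$

For a unit vector $z$, put $W_{z,n}=n(I-zz^T)-zz^T/n$. If $\phi\ge0$ is homogeneous and lower semicontinuous, and $\phi(\pm z)>0$, then for all large $n$,
$$\phi(a)+a^TW_{z,n}a\ge|a|^2/n\qquad\forall a\in\mathbb R^3.\tag{17}$$
Indeed, unit vectors $a_n$ violating (17) would accumulate at $z$ or $-z$, with $\phi(a_n)\to0$.

Let $q$ be a valid test, and let $z\in X$ be a unit vector outside $\pm\mathcal E$. By (16) and (17), $\mu(W_{z,n})>0$ for large $n$. So $W_{z,n}$ passes $q$, by Corollary 9(b).

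We claim that $q^{**}(z)>0$. For small $\epsilon>0$, the constant function $z$ lies in the set $\{v:\langle W_{z,n}Ev,Ev\rangle<-\epsilon\}$, which is open in the state topology. By (15), $I_q\ge\epsilon$ on this set. Lemma 1 gives $Tq^{**}(z)\ge\epsilon$, proving the claim.

Thus the zero set of $q^{**}$ in $X$ is convex and lies in countably many lines through $0$. It therefore lies in a single such line. Since $\mathcal E$ determines infinitely many lines, some $e\in\mathcal E$ satisfies $q_i^{**}(\pm e)>0$ for all $i$.

Choose $n$ so that (17) holds with $z=e$ and $\phi=T^{-2}q_i^{**}$ for each $i$, and set $W=W_{e,n}$. Jensen's inequality and homogeneity give $q_i^{**}(y(t))\le TI_{q_i}(v)$ for every $t$. Hence
$$I_{q_i}(v)+\langle Wy,y\rangle\ge\int_0^T\big[T^{-2}q_i^{**}(y)+y^TWy\big]\,dt\ge\|y\|_2^2/n.$$
On the other hand, taking $a=e$ in (16) gives $\mu(W)\le-1/n$. Corollary 9(a) completes the proof. $\square$

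*Remark.* In this example each $\psi_e$ is a valid test, and $W$ passes all of them exactly when $\mu(W)\ge0$. So "finitely many" in Theorem 10 cannot be replaced by "countably many" for this well.
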